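\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate,fullpage}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title[Package-Exchange Robot Routing on All Graphs]{A Constant-Factor Approximation for Package-Exchange Robot Routing on All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic polynomial-time algorithm, swap-and-return (SAR), for the package-exchange robot-routing problem (PERR), in which robots may swap across edges and rotate around cycles. Its makespan is within an absolute constant factor of optimal on every connected graph, whatever the degrees and however many nodes are occupied. More precisely, paths of node congestion $C$ and dilation $D$ can always be turned into a solution of makespan $O(C+D)$, although each node holds only one robot. The robots may leave the given paths. PERR is NP-hard to approximate within any factor below $4/3$, so this settles its approximability up to the constant. The proof uses the recent constructive solutions of the Koml\'os and Kadison--Singer problems.
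\end{abstract}
\maketitle

\section{Statement of the Problem and the Result}

An instance of PERR consists of a connected undirected graph $G$ on $n$ nodes and $k$ robots, with distinct starts $s_1,\dots,s_k$ and distinct goals $g_1,\dots,g_k$. In one timestep every robot waits or crosses an edge, and the only constraint is that the robots end up on distinct nodes. Thus two neighbors can swap, and the robots on a cycle can rotate. A solution is a sequence of timesteps that ends with every robot on its goal, and its makespan is its length. We write $\OPT$ for the least makespan and assume $\OPT\ge1$.

\begin{definition}[congestion and dilation]
A \emph{path system} has one simple path from $s_i$ to $g_i$ for each $i$. Its \emph{congestion} $C$ is the largest number of paths containing one node. Its \emph{dilation} $D$ is the largest number of edges on one path. Let $L^*$ be the minimum of $C+D$ over all path systems.
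\end{definition}

The trajectories of an optimal solution contain a path system with $C\le\OPT+1$ and $D\le\OPT$. Hence $L^*\le3\,\OPT$. We show that this lower bound is always tight up to a constant.

\begin{theorem}\label{main}
There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following properties on every PERR instance.
\begin{enumerate}[(1)]
\item Given a path system of congestion $C$ and dilation $D$, it finds a solution of makespan at most $c(C+D)$. The solution need not follow the paths.
\item Given only the instance, it finds a solution of makespan at most $c\cdot\OPT$.
\end{enumerate}
In particular, $\OPT=\Theta(L^*)$.
\end{theorem}

\section{Applications and Earlier Work}

PERR models deliveries by robots that can trade packages with their neighbors. It was introduced in (Ma et al.\ 2016), which proves that the makespan is NP-hard to approximate within any factor below $4/3$. Our starting point is (Drain 2018), which analyzes two polynomial-time algorithms, RIP and bubbletree. Their bounds depend on the number of robots or nodes, and so can be far above $\OPT$. That paper leaves open whether makespan $O(k+l)$ is attainable, where $l$ is the largest distance from a start to its goal, and it closes by asking for a linear way to measure the progress of the whole instance. Congestion plus dilation is such a measure: SAR halves it in a number of timesteps proportional to its current value.

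Constant-factor approximations are known for grids, even without swaps (Demaine et al.\ 2019; Yu 2018). We know of no earlier one for general graphs, or for general trees. On a fully occupied tree every timestep is a set of disjoint swaps. There PERR is routing via matchings (Alon et al.\ 1994), also called parallel token swapping. This problem is NP-hard on trees (Aichholzer et al.\ 2022), and approximations were known for paths (Kawahara et al.\ 2016) and subdivided stars (I.~Bansal et al.\ 2024). Theorem~\ref{main} gives a constant-factor approximation on all trees.

Theorem~\ref{main} is the analogue for robots of the $O(C+D)$ theorem for packets (Leighton et al.\ 1994) and of the approximation algorithm built on it (Srinivasan and Teo 2001). Packets wait in buffers. In a full graph there is no spare room, so a robot can advance only by displacing another robot, which has a goal of its own.

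We borrow several ideas. Nested random delays come from (Leighton et al.\ 1994), and tracking their conditional expectations comes from (Rothvoss 2013). Factoring into involutions, and undoing a plan after an exchange, are standard in routing via matchings (Alon et al.\ 1994). Circulations between tiles of a grid are executed by rotations in (Demaine et al.\ 2019). The grades of Section~\ref{grades} are modeled on edge strengths (Bencz\'ur and Karger 1996) and on sampling by effective resistance (Spielman and Srivastava 2011). Sparsifying by repeated Kadison--Singer halving appears in (Harvey and Olver 2014).

\section{The Swap-and-Return (SAR) Algorithm}

We first reduce to the case in which every node of $G$ is occupied. From then on we call the nodes \emph{cells}, and an instance is a permutation $\pi$ of the cells. We say that $\pi$ \emph{costs} $t$ if we can construct in polynomial time a plan of at most $t$ timesteps that takes the robot on each cell $x$ to $\pi(x)$. Costs add under composition. Plans can be run backwards, so $\pi^{-1}$ costs the same as $\pi$. Products are read from right to left.

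\begin{definition}[districts]
Fix a constant $B$. A partition into \emph{districts} is a partition of the cells into sets of size at least $B$, each inducing a connected subgraph of diameter at most $3B$. Let $H$ be the simple graph obtained by contracting every district. A cell is \emph{near} a district $v$ if it lies in $v$ or in a neighbor of $v$.
\end{definition}

\begin{definition}[load]
A permutation $\pi$ has \emph{load} $L$ if every cell $x$ that it moves comes with a simple path in $H$, possibly without edges, from the district of $x$ to that of $\pi(x)$. Each path must have at most $L$ edges, and each district must lie on at most $L$ paths. Walks serve equally well, since they can be shortcut.
\end{definition}

\begin{lemma}[Main Halving Lemma]\label{halving}
There are absolute constants $B$ and $L_0$ such that the following hold for every partition into districts.
\begin{enumerate}[(1)]
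\item If $\pi$ has load $L\ge L_0$, then $\pi=\pi_2\pi_1$, where $\pi_1$ costs $O(L)$ and $\pi_2$ has load $L/2$.
\item If $\pi$ has load $L_0$, then it costs $O(1)$.
\end{enumerate}
\end{lemma}

Here is the idea. Some robots are \emph{packages}, which have somewhere to go, and the others are \emph{fillers}. A package crosses an arc $u\to v$ of $H$ by swapping with a filler, which is pushed from $v$ to $u$. Sending that filler along $u\to v$ repairs the damage. We call this second move the \emph{return} of the arc. All the returns together form a circulation, and a circulation can be executed by rotations without disturbing anyone else.

We time the packages so that the returns due in each round almost form a circulation by themselves. For a large constant $q$ there are only $O(L/q)$ rounds, and each needs only $O(1)$ extra moves per district to complete its circulation. So the fillers that end up misplaced form a permutation of load about $L/q$.

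The difficulty is large degree. An edge may be used only once, so its traffic cannot be averaged over time. Also, one district may be the only link between many parts of $H$, so that the returns through it are rarely in balance. We therefore give each arc a \emph{grade}, which measures how weakly its endpoints are connected. The return of an arc may be shifted in time in proportion to its grade. We show that one endpoint always has enough nearby cells to hold the filler in the meantime.

\begin{algorithm}[ht]
\small
\caption{SAR}
choose a path system by rounding a linear program\;
move the robots onto the set of goals, and fill the other nodes with dummies\;
form the districts\;
\While{the load exceeds $L_0$}{
 thin the permutation so that most cells are fixed\;
 grade the arcs of its paths\;
 choose a crossing time for every arc and a window for its return\;
 complete the returns to one circulation per round\;
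 run the rounds, and continue with the misplaced fillers\;
}
finish in $O(1)$ timesteps\;
\end{algorithm}

\subsection*{Conventions}
The notation $O(\cdot)$ hides absolute constants, which do not depend on $q$ or $B$. The notation $O_B(\cdot)$ allows dependence on both. The two agree once $q$ and $B$ are fixed in Section~\ref{proof}. The letters $m,\mu,\sigma,\tau$ range over powers of two that are at least $1$.

For an arc $e=u\to v$ put $\partial e=\mathbf 1_v-\mathbf 1_u$, and extend $\partial$ linearly to flows and multisets of arcs. A \emph{circulation} has $\partial=0$. A \emph{demand} is a vector on the districts with sum zero. For a flow $z$, let $|z|_v$ be the total absolute flow on the edges at $v$.

\section{Rounding Tools and Elementary Moves}

\subsection{Rounding}
We use two results from discrepancy theory.

\begin{fact}[Koml\'os bound]\label{komlos}
Given vectors $a_j$ with $\|a_j\|_2\le1$, one can find in deterministic polynomial time signs with $\|\sum_j\pm a_j\|_\infty=O(1)$.
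\end{fact}

Existence is proved in (Guo et al.\ 2026a) and again in (Karingula and Lovett 2026). The algorithm is Theorem 1.1 of (Guo et al.\ 2026b), stated for the real RAM. Section 1.2 of that paper credits Li with polynomial bit complexity on rational inputs.

\begin{fact}[Kadison--Singer bound]\label{ks}
Given rational symmetric matrices $K_j$ of rank one, one can find in deterministic polynomial time signs with $\|\sum_j\pm K_j\|\le13\,\|\sum_jK_j^2\|^{1/2}$.
\end{fact}

This is Theorem 1.1 of (Ezeunala and Jiang 2026), a constructive form of the theorem of (Marcus et al.\ 2015).

Irrational numbers will enter only through estimates that tolerate an inverse-polynomial error, so we may round them. The resulting error in the divergence of a flow can be repaired along a spanning tree. We do not mention precision again.

The next lemma is a standard consequence of Fact~\ref{komlos}; compare (Lov\'asz et al.\ 1986; N.~Bansal et al.\ 2018).

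\begin{lemma}[rounding]\label{round}
Let $X_1,\dots,X_N$ be random vectors with $\|X_j\|_2\le a$ always. Then each $X_j$ has a value $x_j$ such that $\|\sum_j(x_j-\mathbb EX_j)\|_\infty=O(a)$. These values can be found in polynomial time if each $X_j/a$ has an explicit finite distribution, or is an efficiently computable function of a uniform variable on $[0,1]$ with polynomial Lipschitz constant.
\end{lemma}

\begin{proof}
Replace each $X_j$ by a list of $2^r$ of its values whose average is within $a/N$ of $\mathbb EX_j$. In the stated cases $2^r$ is polynomial. Pair the entries of each list, and apply Fact~\ref{komlos} to the half-differences of all the pairs. Keep from each pair the entry that its sign selects. This halves the lists and changes the sum of their averages by $O(a2^{-r})$ in every coordinate. Repeat until each list has one entry.
\end{proof}

We also use two classical facts. A flow with integral divergence can be rounded up or down on every arc without changing its divergence. By K\"onig's theorem, a circulation of arcs with outdegree at most $r$ splits into $r$ families of disjoint directed cycles.

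\subsection{Filling the graph and forming districts}

\begin{lemma}\label{fill}
Given a path system, we can move the robots onto the set of goals, in some order, in $2(C+D)$ timesteps.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be the sets of starts and goals. Such a plan is an integral flow in the time-expanded graph with unit node capacities (Yu and LaValle 2013), so a fractional flow suffices. By symmetry it is enough to move the mass $\mathbf 1_S$ to $\frac12(\mathbf 1_S+\mathbf 1_{S'})$ in $C+D$ timesteps.

For each path $v_0,\dots,v_r$ and each $j=1,\dots,C$, send mass $1/(2C)$ from $v_i$ to $v_{i+1}$ in timestep $j+|\{v_1,\dots,v_i\}\setminus S|$. At most $1/2$ leaves any node in one timestep.

At a node of $S$, through traffic enters and leaves in the same timestep, and the path that ends there delivers no earlier than the path that starts there emits. So its mass stays in $[1/2,1]$, which covers its outflow. At any other node, through traffic stays for one timestep and totals at most $1/2$, and at most $1/2$ is delivered. Thus the flow is feasible.
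\end{proof}

After this plan, each robot can reach its goal by retracing its trajectory and then following its path. Put a dummy robot on each empty node, with that node as its goal. We obtain a permutation with a path system of congestion and dilation $O(C+D)$, and a plan for it is also a plan for the real robots.

\begin{lemma}\label{district}
Suppose that $n\ge B$ and that $\pi$ has a path system in $G$ of congestion and dilation at most $L$. We can form districts so that, after $O_B(1)$ timesteps, the remaining permutation has load $O(BL)$.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint connected sets of $B$ cells, called \emph{cores}. The components of the rest of $G$, called \emph{fragments}, have fewer than $B$ cells each. For a fragment $Z$ and a core $K$, let $c(Z,K)$ count the path edges between them, with multiplicity. Put $c(Z)=\sum_Kc(Z,K)$. Both $c(Z)$ and $\sum_Zc(Z,K)$ are at most $2BL$.

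Attach $Z$ to $K$ with probability $c(Z,K)/c(Z)$, or to any adjacent core if $c(Z)=0$. By Lemma~\ref{round}, applied to the vectors $c(Z)\mathbf 1_K$, some outcome gives every core fragments with $\sum c(Z)=O(BL)$. A district is a core together with its fragments.

Rearrange each fragment by swaps so that every robot whose goal is in its own fragment is on its goal. The path of any other robot can meet a district only by meeting the core, or by using an edge counted in $c(Z)$ for one of its fragments. Projecting these paths to $H$ gives load $O(BL)$.
\end{proof}

\subsection{Moves without side effects}

\begin{lemma}[local moves]\label{local}
Each of the following permutations costs $O_B(1)$.
\begin{enumerate}[(a)]
\item A product of disjoint transpositions, where the two cells of each are joined by a walk of at most three edges in $H$, and each district lies on $O_B(1)$ of these walks.
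\item The permutation $x_v\mapsto x_{v^+}$, where $v$ ranges over a family of disjoint directed cycles in $H$ and $v^+$ is its successor. Here the $x_v$ are distinct cells, $x_v$ is near $v$, and each district contains fewer than $B$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lift each walk to a path of $O(B)$ edges in $G$ within the same districts. Swapping along the path and back transposes its ends and restores its interior. Each path meets $O_B(1)$ others, so a greedy coloring splits the paths into $O_B(1)$ classes of disjoint paths.

(b) Choose an edge of $G$ for each arc, using the same edge for both arcs of a $2$-cycle. In each district $v$, join the entry cell $p_v$ to the exit cell by a shortest path. This produces disjoint cycles in $G$. Swap the robot on $p_v$ forward to the exit, which moves the other robots on that path back by one. Then rotate all the cycles once. The net effect is $p_v\mapsto p_{v^+}$.

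Now pick a cell $y_v\in v$ that is not among the $x$'s. Conjugate by the transpositions $(p_v\,y_v)$ and then by the transpositions $(y_v\,x_v)$, using (a).
\end{proof}

For longer moves we use the following form of the theorem of (Leighton et al.\ 1994). A deterministic proof of it is included at the end of Section~\ref{timing}.

\begin{fact}\label{lmr}
There is an absolute constant $b_0$ with the following property. Given simple paths of congestion and dilation at most $L$, we can schedule one packet per path in $O(L)$ steps, with at most $b_0$ packets on any vertex at any time. A packet appears at its first vertex, waits or advances one edge per step, and disappears from its last vertex.
\end{fact}

\begin{lemma}[couriers]\label{courier}
Take simple paths in $H$ of congestion and dilation at most $L$. Suppose that each path has a list of cells $x_0,\dots,x_r$, attached in this order to districts along it, with $x_0$ attached to the first and each cell near its district. Suppose also that
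\begin{itemize}
\item all listed cells are distinct, and each district has $2b_0$ unlisted cells;
\item a list has at most $B$ cells attached to any one district;
\item a district contains at most $B$ cells attached to other districts.
\end{itemize}
Then the product of the cycles $x_0\to x_1\to\dots\to x_r\to x_0$ costs $O_B(L)$.
\end{lemma}

\begin{proof}
Discard the lists with $r=0$, and cut each path at the district of $x_r$. Reserve $2b_0$ unlisted cells in each district, and call the robot on $x_0$ a courier. Move the couriers as in Fact~\ref{lmr}. A courier appears or advances by a transposition with a reserved cell that holds no courier. It disappears by a transposition with $x_r$. Call this plan $P$.

Form $P'$ by inserting, for $i=1,\dots,r$ in order, a transposition of $x_i$ with the cell where $P$ has put the courier, at a time when the courier is in the district of $x_i$. Run $P'$, and then run $P$ backwards. Each inserted transposition is conjugated by the part of $P$ that precedes it. That part has not touched $x_i$, so the conjugate is $(x_0\,x_i)$. The product of these, in order, is the required cycle. By Lemma~\ref{local}(a), each of the $O(L)$ steps costs $O_B(1)$.
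\end{proof}

It follows that an involution of load $L$ costs $O_B(L)$ when $B\ge6b_0$. To see this, fix three disjoint sets of cells, each with $2b_0$ cells in every district. Every transposition avoids one of the sets, so three applications of Lemma~\ref{courier} suffice.

\begin{lemma}[thinning]\label{thin}
Let $B\ge 6b_0$. If $\pi$ has load $L$, then $\pi=\pi'\alpha$, where $\alpha$ costs $O_B(L)$, and $\pi'$ has load $13L$ and moves at most $\lceil|v|/4\rceil$ cells of each district $v$.
\end{lemma}

\begin{proof}
Cut each cycle of $\pi$ of length at least four into groups of four to seven consecutive cells. Choosing a uniform cell from each group selects at most $|v|/4$ cells of $v$ in expectation. By flow rounding we can keep one cell per group and at most $\lceil|v|/4\rceil$ per district.

Let $\pi'$ send each kept cell to the next kept cell of its cycle, which is at most $13$ steps ahead. Each cycle of $\alpha=\pi'^{-1}\pi$ consists of at most $13$ consecutive cells of a cycle of $\pi$. A cycle is a product of two involutions of its own cells. So $\alpha$ is a product of two involutions of load $O(L)$.
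\end{proof}

\section{Grading the Arcs}\label{grades}

Assume that $H$ has at least two districts. Let $E$ be a multiset of arcs of $H$ with at most $M$ arcs at each district, where $M$ is a power of two. Write $N[U]$ for a set $U$ of districts together with its neighbors.

\begin{lemma}\label{grade}
In polynomial time we can find an integer $d(v)\ge1$ for each district, a power of two $m_e\ge1$ (the \emph{grade}) for each arc, and for each $\mu\le M$ a linear map $\Phi_\mu$ on demands and numbers $\xi_\mu(v)\ge0$, such that:
\begin{enumerate}[(a)]
\item Each arc has an endpoint $v$, its \emph{host}, with $m_e=O(d(v)^4)$.
\item The numbers $\kappa(v)=d(v)+\sum_{e\ni v}m_e/M$ satisfy $\sum_{v\in U}\kappa(v)=O(|N[U]|)$ for every $U$.
\item If $P\subseteq E$ is a directed path whose grades are at most $\mu$, then
\[\|\Phi_\mu\partial P\|_2^2\le2\sum_{e\in P}(m_e/\mu)^{3/2}.\]
\item Every demand $b$ equals $\partial z$ for a flow $z$ in $H$ with $|z|_v\le\mu\,\xi_\mu(v)\|\Phi_\mu b\|_\infty$ for all $v$. Moreover, $\sum_\mu\xi_\mu(v)=O(1)$.
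\end{enumerate}
\end{lemma}

We write $n_{v,m}$ for the number of arcs of grade $m$ at $v$, so that $\sum_mn_{v,m}\le M$.

\begin{proof}
We use the standard facts that effective resistance is a metric, and that it does not increase when conductances increase.

\emph{Step 1: a sparse skeleton.} For a connected spanning subgraph $F$ of $H$, let $d$ be its degree function and put $c_{uv}=(d(u)d(v))^{-3}$. Let $R$ be effective resistance in $F$ with these conductances, and set
\[\Psi(F)=4^{-|F|}\sum_{\text{spanning trees }F'\subseteq F}\ \prod_{f\in F'}c_f .\]
Start with a spanning tree, and add or delete an edge whenever this at least doubles $\Psi$. Since $|\log\Psi|$ is polynomially bounded, we stop after polynomially many changes.

Deleting $f$ multiplies $\Psi$ by at least $4(1-c_fR(f))$. So at the end $c_fR(f)>1/2$ for all $f\in F$. Now $c_fR(f)$ is the probability that $f$ belongs to a weighted random spanning tree. Hence $F$ has at most $2|U|$ edges inside any set $U$.

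Adding $uv$ first lowers the conductances at $u$ and $v$. This multiplies the weight of each tree by at least $\exp(-6)$, because $(d/(d+1))^{3d}\ge\exp(-3)$. The new edge then multiplies the sum over trees by at least $1+c_{uv}R(uv)/64$. So at the end
\begin{equation}\label{skel}
R(uv)=O\big((d(u)d(v))^3\big)
\end{equation}
for every edge $uv$ of $H$ outside $F$. For the edges of $F$ this is immediate.

\emph{Step 2: grades.} Let $\theta(x)=\min(x^{3/2},x^3)$. For $a\ge1$,
\begin{equation}\label{theta}
a^{3/2}\theta(x)\le\theta(ax)\le a^3\theta(x).
\end{equation}
For $f=uv\in F$ put $m_f=d(u)d(v)$ and $x_f=1$. For $e\in E$ put $x_e=m_e/M$. For each $\mu$, form the network on the disjoint union of $F$ and $E$ in which $f$ has conductance $x_f\theta(\mu/m_f)$. Let $\mathcal L_\mu$ be its Laplacian and $R_\mu$ its effective resistance.

An edge $f\in F$ has conductance at least $\mu^{3/2}c_f$. Let the host $v$ of an arc $e$ be its endpoint with the larger $d$. By \eqref{skel} we can start with grades $m_e=O(d(v)^4)$ for which $R_{m_e}(e)\le1$.

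While some arc has $m_e>1$ and $R_{m_e/2}(e)\le1$, halve $m_e$. By \eqref{theta} this only increases conductances. So the condition $R_{m_e}(e)\le1$ persists for all arcs, and so does (a). When we stop, \eqref{theta} gives
\begin{equation}\label{res}
\theta(\mu/m_e)R_\mu(e)\le1\ \text{ for all }\mu,\qquad R_{m_e}(e)>1/8\ \text{ if }m_e>1.
\end{equation}
Since $R_{m_e}(e)\le1/x_e$, we also have $x_e<8$.

\emph{Step 3: proof of (b).} We show that the arcs inside any set $U$ have $\sum x_e=O(|U|)$. Applying this and the sparsity of $F$ to $N[U]$ gives (b).

The arcs of grade $1$ contribute at most $|U|$. Take a spanning forest of the arcs inside $U$ with minimum total grade, and fix $m>1$. Keep the forest edges $f$ with $m_f\le m$, give them lengths $(m_f/m)^{3/2}$, and let $\ell_m$ be their total length. Then $\sum_m\ell_m\le2|U|$.

By \eqref{res}, distance in this forest is at least $R_m$. So the endpoints of an arc of grade $m$ inside $U$ are joined in it by a path of length more than $1/8$. Let $Z$ be a maximal set of such endpoints with pairwise forest distances above $1/64$. Viewing edges as segments, the balls of radius $1/128$ around $Z$ are disjoint, and each has length at least $1/128$. Thus $|Z|\le128\,\ell_m$.

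Put $p_v=\mathcal L_m^{+/2}\mathbf 1_v$, where $\mathcal L_m^{+/2}$ is the square root of the pseudoinverse. Then $\|p_u-p_v\|_2^2=R_m(uv)$. Let $W$ be the span of the $p_z$ with $z\in Z$. For an arc $u\to v$ of grade $m$ inside $U$, the vector $p_v-p_u$ has squared norm above $1/8$ and is within $1/4$ of $W$. So its projection on $W$ has squared norm at least $1/16$. On the other hand, summing over these arcs,
\[\sum x_e(p_v-p_u)(p_v-p_u)^{\mathsf T}\preceq \mathrm{Id}.\]
Taking the trace on $W$ gives $\sum x_e\le16|Z|=O(\ell_m)$. Now sum over $m$.

\emph{Step 4: sparsifying.} Fix $\mu$, and put $\Delta_{v,m}=1+mn_{v,m}/M$. For an arc $e=u\to v$ of grade $m$, define
\[a_e=\sqrt{\theta(\mu/m)}\,\mathcal L_\mu^{+/2}\partial e\ \oplus\ \big(\Delta_{u,m}^{-1/2}\mathbf 1_{(u,m)}+\Delta_{v,m}^{-1/2}\mathbf 1_{(v,m)}\big).\]
By \eqref{res}, $\|a_e\|_2^2\le3$. The two diagonal blocks of $\sum x_ea_ea_e^{\mathsf T}$ have norms at most $1$ and $2$, so the whole sum has norm at most $3$.

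Start with the weights $x_e$, which are powers of two. For $p=1/M,2/M,4/M,\dots$ below a small constant $p_0$, apply Fact~\ref{ks} to the matrices $pa_ea_e^{\mathsf T}$ of the arcs whose current weight is $p$. Change each such weight to $2p$ or $0$ according to its sign. While the weighted sum has norm at most $4$, this changes it by at most $13\sqrt{12p}$. Choose $p_0$ so that these changes total at most $1/2$.

The surviving weights lie in $[p_0,8]$. By the first block, the survivors and $F$ form a network with Laplacian at least $\frac12\mathcal L_\mu$. By the diagonal of the second block, $O(\Delta_{v,m})$ arcs of grade $m$ survive at $v$.

Let $c'_f=O(\theta(\mu/m_f))$ be the conductances of this sparse network. For a demand $b$, let $z$ be the electrical flow in it with $\partial z=b$, and set
\[\Phi_\mu b=\big(z_f/\sqrt{c'_f}\big)_f,\qquad \xi_\mu(v)=\frac1\mu\sum_{f\ni v}\sqrt{c'_f}.\]
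Then $\|\Phi_\mu\partial P\|_2^2$ is the resistance between the ends of $P$, which is at most $2\sum_{e\in P}R_\mu(e)$. With \eqref{res} this gives (c).

The bound on $|z|_v$ in (d) is immediate. Finally, $\sqrt{\theta(x)}/x=\min(x^{-1/4},x^{1/2})$, so $\sum_\mu\sqrt{\theta(\mu/m_f)}/\mu=O(1/m_f)$. Therefore
\[\sum_\mu\xi_\mu(v)=O\Big(\sum_{f\in F,\ f\ni v}\frac1{m_f}+\sum_m\frac{\Delta_{v,m}}m\Big)=O(1).\qedhere\]
\end{proof}

\section{Timing the Arcs}\label{timing}

Now let $E$ be the multiset of arcs of a family of simple paths, graded by Lemma~\ref{grade}. Let $q\ge2$ be a power of two with $q^3\le M$, and put $T=M/q$. We will build a schedule of period $T$.

\begin{definition}[width]
An arc is \emph{common} if $m_e\le M/q^3$, and \emph{rare} otherwise. Its \emph{width} $w_e$ is $qm_e$ if it is common and $2T$ if it is rare. For consecutive arcs $e,e'$ of a path, meeting at $v$, let $\omega(e,e')$ be $1$ plus the widths of those of $e,e'$ whose host is $v$.
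\end{definition}

A \emph{dyadic interval} has the form $[j\sigma,(j+1)\sigma)$ with $j\in\mathbb Z$. The letter $I$ denotes a dyadic subinterval of $[0,T)$, with length $\sigma\ge2$ and halves $I_0,I_1$.

\begin{lemma}\label{time}
In polynomial time we can find a real time $t(e)$ for every arc, and a dyadic interval $J_e$ of length $m_e$ for every common arc, such that:
\begin{enumerate}[(a)]
\item Consecutive arcs satisfy $2\le t(e')-t(e)\le62\,\omega(e,e')$.
\item $J_e$ lies within $4w_e$ of $t(e)$. It comes after $t(e)$ if the host of $e$ is its tail, and before $t(e)$ if the host is its head.
\item Modulo $T$, an interval of length $1$ contains $t(e)$ for $O(q)$ arcs at $v$. An interval of length $qm$ contains $t(e)$ for $O(1+qmn_{v,m}/T)$ common arcs of grade $m$ at $v$.
\item Let $E(J)$ be the set of common arcs with $J_e\subseteq J$ modulo $T$. For every $I$ there is a flow $y_I$ with
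\[\partial y_I=\partial E(I_0)-\partial E(I_1),\qquad |y_I|_v\le\sigma\,\eta_\sigma(v),\]
where $\sum_\sigma\eta_\sigma(v)=O(1)$ for every $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: delays.} On each path, let $t_{2T}$ be $0$ on the first arc and increase by $32\omega$ from each arc to the next. For $\tau=T,T/2,\dots,1$ we will choose delays $\delta_\tau(e)\in[0,\tau]$ and put $t_\tau=t_{2\tau}+\delta_\tau$. The final time is $t=t_1$.

Fix a level $\tau$ and a path. Let $\phi$ be $0$ on the first arc and increase by $(\omega/\tau)^{3/2}+\omega/\sqrt{\tau T}$ from each arc to the next. Take independent uniform variables $U_j\in[0,1]$, put $\chi(x)=\min(1,\max(0,2-2|x|))$, and set
\[\delta_\tau(e)=2\tau\cdot\operatorname{dist}\Big(\sum_j\chi(\phi(e)-j)\,U_j,\ \mathbb Z\Big).\]
One coefficient in the sum equals $1$, so $\delta_\tau(e)$ is uniform on $[0,\tau]$.

Whatever the $U_j$ are, $\delta_\tau$ is $4\tau$-Lipschitz in $\phi$. So the differences between the delays of consecutive arcs, summed over all levels, are at most
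\[\sum_{\tau\le\omega}\tau+4\omega\sum_{\omega<\tau\le T}\big(\sqrt{\omega/\tau}+\sqrt{\tau/T}\big)<30\,\omega.\]
Hence every $t_\tau$ increases by between $2\omega$ and $62\omega$ from each arc to the next. This proves (a).

\emph{Step 2: densities.} Each arc has a \emph{crossing item}, of width $1$ and offset $0$. Each common arc also has a \emph{return item}, of width $w_e$. Its offset is $2w_e$ if the host is the tail and $-2w_e$ if the host is the head.

Let $\psi_\tau$ be the density of $\tau\sum_{j\ge1}2^{-j}V_j$, with the $V_j$ independent and uniform on $[0,1]$. It is a rescaling of one fixed smooth function, and it is supported on $[0,\tau]$. An item $i$ on the arc $e$, with width $w_i$ and offset $o_i$, is \emph{live} at the levels $\tau\ge w_i$. After such a level, its density at time $x$ is defined to be
\[\psi_\tau\big(x-t_\tau(e)-o_i\big).\]
Below level $w_i$ its density does not change.

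The initial density, given by this formula with $\tau=2T$, is uniform modulo $T$. Also $\psi_{2\tau}$ is the convolution of $\psi_\tau$ with the uniform density on $[0,\tau]$. So a random level preserves every density in expectation.

Let $h_I$ be the function of period $T$ that is $1$ on $I_0$, $-1$ on $I_1$, and $0$ on the rest of $[0,T)$. Put $\Gamma_{\tau,I}(y)=\int h_I(x)\psi_\tau(x-y)\,dx$. For $\tau\le2T$,
\begin{equation}\label{gamma}
|\Gamma_{\tau,I}|=O(\beta),\qquad|\Gamma_{\tau,I}'|=O(\beta/\tau),\qquad\text{where }\beta=\min(1,\sigma/\tau)^2 .
\end{equation}
For $\sigma\ge\tau$ this follows from $|h_I|\le1$. For $\sigma<\tau$, compare $x$ with $x+\sigma/2$ and use $|\psi_\tau'|=O(\tau^{-2})$ and $|\psi_\tau''|=O(\tau^{-3})$.

Level $\tau$ changes the integral of $h_I$ against the density of a live item by
\[\gamma_{i,I}=\Gamma_{\tau,I}(t_\tau(e)+o_i)-\Gamma_{2\tau,I}(t_{2\tau}(e)+o_i),\]
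which has mean zero.

\emph{Step 3: fixing one level.} For a live item $i$ on $e=u\to v$, define
\[a_i=(w_i/\tau)^{3/4}\big(\mathbf 1_{(u,w_i)}+\mathbf 1_{(v,w_i)}\big)\ \oplus\ \Phi_{\tau/q}\partial e,\]
where the second block is replaced by zero for crossing items. Put $\lambda(x)=\min(x^{5/4},x^{1/2})$. We will choose the $U_j$ so that
\begin{equation}\label{level}
\Big\|\sum_{i\text{ live}}\gamma_{i,I}\,a_i\Big\|_\infty=O\big(\lambda(\sigma/\tau)\big)\qquad\text{for every }I.
\end{equation}

Write $r_i=(w_i/\tau)^{3/2}$. For live items of one type on consecutive arcs of a path,
\begin{equation}\label{run}
\Big\|\sum a_i\Big\|_2^2\le6\sum r_i .
\end{equation}
Indeed, the path is simple, so at most two of the items share a coordinate of the first block. For the second block use Lemma~\ref{grade}(c).

A \emph{piece} is the set of arcs of one path with a given value $j$ of $\lfloor\phi\rfloor$. Its delays depend only on $U_j$ and $U_{j+1}$. Over the consecutive pairs inside a piece, $\sum(\omega/\tau)^{3/2}<1$ and $\sum\omega<T$. The width of every arc of the piece, except perhaps the first and last, is counted in one of these $\omega$. So those arcs are common and their returns are live. Consequently the live items of each type occupy consecutive arcs of the piece, and $\sum r_i=O(1)$ over the piece.

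Fix a piece $Q$ and an interval $I$. Call a live item \emph{close} if $t_{2\tau}(e)$ is within $4\tau$, modulo $T$, of an endpoint or the midpoint of $I$. For any other item $h_I$ is constant on an interval containing both its old and new supports, so $\gamma_{i,I}=0$.

The times $t_{2\tau}$ increase along $Q$ and span $O(T)$. Hence the close items of each type form $O(1)$ runs of consecutive arcs. On each run $\sum\omega=O(\tau)$, and so $\sum w_i=O(\tau)$. Both arguments in the definition of $\gamma_{i,I}$ therefore have total variation $O(\tau)$ along the run. By \eqref{gamma}, the maximum and the total variation of $\gamma_{i,I}$ along the run are $O(\beta)$. Summation by parts and \eqref{run} give
\[\Big\|\sum_{i\in Q}\gamma_{i,I}a_i\Big\|_2^2=O(\beta^2)\sum_{i\in Q\text{ close}}r_i .\]

An item is close for $O(1+\tau/\sigma)$ intervals of length $\sigma$. So the random vector
\[X_Q=\bigoplus_I\lambda(\sigma/\tau)^{-1}\sum_{i\in Q}\gamma_{i,I}a_i\]
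has mean zero and always satisfies
\[\|X_Q\|_2^2=O\Big(\sum_{\sigma\le\tau}(\sigma/\tau)^{4-5/2-1}+\sum_{\sigma>\tau}\tau/\sigma\Big)=O(1).\]

Each $X_Q$ depends on one $U_j$ of even index and one of odd index, and each $U_j$ affects at most two pieces. Apply Lemma~\ref{round} to the even variables of all paths, using the conditional expectations of the $X_Q$ given those variables. Then apply it to the odd variables. We get $\|\sum_QX_Q\|_\infty=O(1)$, which is \eqref{level}.

We fix the levels in this way, from $T$ down to $1$. Below we use that
\begin{equation}\label{sum}
\sum_\sigma\lambda(\sigma/\tau)/\sigma=O(1/\tau).
\end{equation}

\emph{Step 4: proof of (c).} Suppose that there are $N$ items of width $w$ at $v$, and let $f$ be the sum of their final densities modulo $T$. Its average over $[0,T)$ is $N/T$. Passing from $I$ to one of its halves changes the average by $\pm\sigma^{-1}\int_0^Th_If$. This integral was initially zero. By the coordinate $(v,w)$ of \eqref{level}, level $\tau$ changed it by $O((\tau/w)^{3/4}\lambda(\sigma/\tau))$. By \eqref{sum}, the average of $f$ over each interval $[j,j+1)$ is therefore at most
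\[N/T+\sum_{\tau\ge w}O\big((\tau/w)^{3/4}/\tau\big)=N/T+O(1/w).\]
Since $0\le t(e)-t_w(e)<w$, each of these items has all its mass within $4w$ of $t(e)$. So an interval of length $w$ contains $t(e)$ for $O(1+wN/T)$ of them. The cases $w=1$ and $w=qm$ give (c).

\emph{Step 5: windows.} For a common arc $e$, let $f_e$ be the final density of its return. Choose $J_e$ at random among the dyadic intervals of length $m_e$, each with probability equal to its mass under $f_e$. Relative to $t_{w_e}(e)$, any such interval lies in $[1.5w_e,3.5w_e]$ or in $[-2.5w_e,-0.5w_e]$, according to the offset. This proves (b).

Put $c_{e,I}=\int h_If_e$, and let $c'_{e,I}$ be the average of $h_I$ over $J_e$. If $\sigma\le m_e$, then $c'_{e,I}=0$. If $\sigma>m_e$, then $h_I$ is constant on $J_e$, so $\mathbb Ec'_{e,I}=c_{e,I}$. For each $\sigma>m_e$, exactly one $I$ has $c'_{e,I}\ne0$.

For each grade $m$, apply Lemma~\ref{round} to the vectors
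\[\bigoplus_{I:\ \sigma>m}\sqrt{m/\sigma}\;c'_{e,I}\,\Phi_m\partial e\]
of the common arcs of that grade. They have norm $O(1)$ by Lemma~\ref{grade}(c). This fixes the windows so that, for $\sigma>m$,
\begin{equation}\label{window}
\Big\|\Phi_m\sum_{m_e=m}(c'_{e,I}-c_{e,I})\,\partial e\Big\|_\infty=O\big(\sqrt{\sigma/m}\big).
\end{equation}

\emph{Step 6: proof of (d).} With all sums over common arcs,
\[\partial E(I_0)-\partial E(I_1)=\sum_ec_{e,I}\partial e+\sum_{m_e<\sigma}(c'_{e,I}-c_{e,I})\partial e-\sum_{m_e\ge\sigma}c_{e,I}\partial e .\]
We route the three terms separately. In each case the bound on the flow at $v$ depends on $I$ only through $\sigma$. We divide it by $\sigma$ and sum over $\sigma$.

For the first term, use \eqref{level} and Lemma~\ref{grade}(d) at each level. The flow at $v$ is
\[\sum_{\tau\ge q}O\big((\tau/q)\,\xi_{\tau/q}(v)\,\lambda(\sigma/\tau)\big).\]
By \eqref{sum}, this contributes $O(\sum_\mu\xi_\mu(v))=O(1)$.

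For the second term, use \eqref{window} and Lemma~\ref{grade}(d). The flow at $v$ is $\sum_{m<\sigma}O(\sqrt{m\sigma}\,\xi_m(v))$, which again contributes $O(1)$.

Route the third term along the arcs themselves. By \eqref{gamma} we have $c_{e,I}=O(\sigma^2/w_e^2)$, and $c_{e,I}=0$ unless $t(e)$ is within $4w_e$ of $I$ modulo $T$. By (c), the contribution is
\[\sum_m\sum_{\sigma\le m}O\Big(\frac{\sigma}{q^2m^2}\Big)\Big(1+\frac{qmn_{v,m}}T\Big)=\sum_mO\Big(\frac1m+\frac{n_{v,m}}M\Big)=O(1).\qedhere\]
\end{proof}

Next we turn this approximate balance into exact balance.

\begin{lemma}\label{circ}
Suppose that $E$ is a circulation. We can give each arc a round $s(e)\in\{0,\dots,T-1\}$, lying in $J_e$ modulo $T$ if $e$ is common, and find multisets $Y_0,\dots,Y_{T-1}$ of \emph{extra} arcs of $H$, such that $\{e:s(e)=j\}\cup Y_j$ is a circulation for every $j$. Each district meets $O(q^2)$ arcs with $s(e)=j$, and $O(1)$ arcs of $Y_j$.
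\end{lemma}

\begin{proof}
From the top down, we assign a multiset $\mathcal A_I$ of arcs to each $I$ so that $\mathcal A_I\cup E(I_0)\cup E(I_1)$ is a circulation. To $[0,T)$ we assign the rare arcs.

Given $\mathcal A_I$, the flow $\frac12\mathcal A_I-\frac12y_I$ has the integral divergence $-\partial E(I_0)$. Write it as a nonnegative flow on three kinds of arcs: the original arcs of $\mathcal A_I$, its extra arcs, and the arcs carrying $-\frac12y_I$. At each district, lead the incoming arcs of each kind through an auxiliary vertex, and likewise the outgoing arcs. Then round the flow. Each of the six totals at a district is rounded up or down.

We obtain a partition $\mathcal A_I=\mathcal A^0\sqcup\mathcal A^1$ and a multiset $Y$ of new extra arcs such that $\mathcal A^0\cup Y\cup E(I_0)$ is a circulation. Hence so is $\mathcal A^1\cup\overline Y\cup E(I_1)$, where $\overline Y$ is $Y$ reversed. Assign to $I_0$ the arcs of $\mathcal A^0$ and $Y$, and the arcs whose window is $I_0$. Assign to $I_1$ the arcs of $\mathcal A^1$ and $\overline Y$, and the arcs whose window is $I_1$. The invariant is preserved. In the end the arcs assigned to $[j,j+1)$ form a circulation, and they make up round $j$.

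Consider the number of assigned arcs at $v$ divided by the length of the interval. For extra arcs this ratio starts at $0$, and halving an interval of length $\sigma$ raises it by at most $\eta_\sigma(v)+O(1/\sigma)$. So it ends at $O(1)$. For original arcs it starts at most at $M/T=q$. By Lemma~\ref{time}(b,c), passing to length $m$ raises it by $O(1/m+qn_{v,m}/T)$. So it ends at $O(q^2)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{lmr}]
Add a private vertex at both ends of every path, and let $T$ be the least power of two with $T\ge L$. Run Steps 1--4 of Lemma~\ref{time} with crossing items only and with $\omega=1$ throughout. No grades are needed. We get times in $[0,O(L)]$ that increase by between $2$ and $62$ along each path, with $O(1)$ arcs at each vertex per unit of time. Let the packets cross each arc $e$ in step $\lfloor t(e)\rfloor$. Each packet stays $O(1)$ steps at each vertex, so each vertex holds $O(1)$ packets.
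\end{proof}

\section{Proofs of the Halving Lemma and the $O(C+D)$ Makespan}\label{proof}

\begin{proof}[Proof of the Main Halving Lemma]
We choose constants in the order $q$, $A$, $A'$, $L_0$, $B$, each large in terms of the earlier ones. If there is only one district, then $\pi$ moves at most $L$ cells, and at most $L$ transpositions solve it. So assume there are at least two.

Write $\pi=\pi'\alpha$ by Lemma~\ref{thin}, and call the cells moved by $\pi'$ \emph{stations}. Let $E$ be the multiset of arcs on the paths of $\pi'$. It is a circulation, because $\pi'$ is a permutation.

For part (1), let $M$ be the power of two with $26L\le M<52L$. Apply Lemmas~\ref{grade}, \ref{time} and \ref{circ}, with $T=M/q$.

\emph{Pools.} In each district set aside the stations, equally many further cells, and $2b_0$ cells reserved for Lemma~\ref{courier}. At least $B/2-2-2b_0$ cells remain. By Lemma~\ref{grade}(b) and Hall's theorem, each district $v$ can \emph{borrow} $\lceil A\kappa(v)\rceil$ remaining cells near it, so that no cell is borrowed twice and no district lends more than $A'=O(A)$ cells. The \emph{pool} of $v$ consists of its stations, the equally many further cells, and the cells it has borrowed.

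We need two counts. First, each district $v$ meets at most $q^3\kappa(v)$ rare arcs. Second, fix any moment. By Lemma~\ref{time}(c), the number of common arcs hosted by $v$ whose time is within $O(w_e)$ of that moment, modulo $T$, is at most
\begin{equation}\label{host}
\sum_{m=O(d(v)^4)}O\big(1+q^2mn_{v,m}/M\big)=O(q^2\kappa(v)).
\end{equation}
Here we used Lemma~\ref{grade}(a): the sum has only $O(1+\log d(v))$ terms.

\emph{Packages.} For each path with at least one arc and each $j\in\mathbb Z$, imagine a traveler who crosses each arc $e$ of the path in round $\lfloor t(e)\rfloor+jT$. A traveler is \emph{in transit} after crossing the first arc and before crossing the last.

By Lemma~\ref{time}(a), a traveler in transit at $v$ waits there for $O(w)$ rounds, where $w$ is the largest width among its two arcs at $v$ that $v$ hosts, or $1$ if $v$ hosts neither. A rare arc thus accounts for $O(1)$ travelers at a time. By \eqref{host} and Lemma~\ref{time}(c), there are $O(q^3\kappa(v))$ travelers in transit at $v$ at any moment.

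Consider a path whose first station is $x_0$. Give each of its travelers who is in transit just before round $0$ a new station, among the cells borrowed by the traveler's current district. Number these $x_1,\dots,x_r$ from the least advanced traveler to the most advanced. Only $O(1)$ of them are attached to any one district.

Let $\alpha'$ be the product, over all paths, of the cycles $x_0\to\dots\to x_r\to x_0$. It costs $O_B(L)$ by Lemma~\ref{courier}. The permutation $\pi''=\pi'\alpha'$ sends
\[x_0\to x_1\to\dots\to x_r\to\pi'(x_0).\]

The robots on the old and new stations are the \emph{packages}. The other robots in the pools are the \emph{fillers}. Let the packages follow their travelers during rounds $0,\dots,T-1$, with the package on $x_0$ following the next traveler to depart. Every arc is then crossed exactly once, in round $\lfloor t(e)\rfloor\bmod T$. Each traveler finishes where the one ahead of it began. So every package ends in the pool that contains its target under $\pi''$.

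\emph{Rounds.} Round $j$ has two parts.
\begin{enumerate}[(i)]
\item For each arc $u\to v$ crossed in round $j$, transpose its package with a filler in the pool of $v$.
\item For each arc $u\to v$ with $s(e)=j$, and each arc $u\to v$ of $Y_j$, move a filler from the pool of $u$ to the pool of $v$.
\end{enumerate}
Part (i) costs $O_B(1)$ by Lemma~\ref{local}(a). The arcs in part (ii) form a circulation of degree $O(q^2)$. Split it into families of disjoint cycles, and apply Lemma~\ref{local}(b) to each. A district contains at most $1+A'$ of the cells used by one family. So part (ii) also costs $O_B(1)$.

It remains to choose the fillers. Call an arc of $E$ \emph{paired} if it is rare, or if $t(e)$ is more than $4w_e$ from every multiple of $T$. The crossing and the return of an arc move fillers in opposite directions, and for a paired arc we use the same filler for both. Between the two moves that filler is \emph{held} and is used for nothing else. The filler moves of unpaired arcs and of extra arcs are called \emph{stray}.

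For a paired common arc, the filler is held in the pool of the host. Indeed, by Lemma~\ref{time}(b), the crossing comes first if the host is the tail, and it brings the filler to the tail. The return comes first if the host is the head, and it brings the filler to the head. By \eqref{host} and the count of rare arcs, the pool of $v$ therefore contains $O(q^3\kappa(v))$ held fillers at any moment.

The packages at $v$ that are not in transit number at most twice the old stations of $v$. Thus the pool of $v$ always contains at least $(A-O(q^3))\kappa(v)$ fillers that are not held. For large $A$ this exceeds the $O(q^2)$ fillers that must leave $v$ in one round. So at the start of each round we can choose distinct unheld fillers for the stray moves and for the first moves of paired arcs. In particular, a filler makes at most one stray move per round.

\emph{What remains.} After the last round no filler is held. A filler that made no stray move is back in its original pool. Rearrange each pool so that these fillers are on their original cells and the packages are on their targets under $\pi''$. In each pool only $O_B(L)$ cells are stations or have been touched. So this costs $O_B(L)$ by Lemma~\ref{local}(a), using one transposition per pool at a time.

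We have now executed $\rho\pi''$ at cost $O_B(L)$, where $\rho$ moves only the cells of fillers that made stray moves. The stray moves of such a filler form a walk in $H$ with at most $T$ edges. We add an edge at either end if its first or last cell is borrowed. A district $v$ lies on this walk only if the filler made a stray move at $v$, or began or ended on a cell lent by $v$.

There are $O(T)$ extra arcs at $v$. By Lemma~\ref{time}(c), the number of unpaired arcs at $v$ is
\[\sum_{m\le M/q^3}O\big(1+qmn_{v,m}/T\big)=O(\log T+M/q)=O(T).\]
So $\rho$ has load $O(T)+2A'=O(L/q)+2A'$, where the hidden constant does not depend on $q$. Choose $q$ to make the first term at most $L/4$, and take $L_0\ge\max(8A',q^3)$. Then
\[\pi=\rho^{-1}\cdot\big((\rho\pi'')\,\alpha'^{-1}\alpha\big)\]
is the factorization required in (1).

For part (2), give each path of $\pi'$ a new station in every interior district. There is room for these because $B$ is large in terms of $L_0$. Define $\alpha'$ and $\pi''=\pi'\alpha'$ as before. Under $\pi''$ each package crosses at most one arc, and these arcs form the circulation $E$. Split $E$ into at most $13L_0$ families of disjoint cycles. Execute each family by Lemma~\ref{local}(b), taking $x_v$ to be the cell of the package that belongs to the arc leaving $v$. Every package is now in the right district, and $O(L_0)$ transpositions per district finish $\pi''$. Hence $\pi=\pi''\alpha'^{-1}\alpha$ costs $O_B(1)$.
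\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(1) By Lemma~\ref{fill}, we reduce in $2(C+D)$ timesteps to a permutation with congestion and dilation $O(C+D)$. If $n<B$, a bounded number of swaps solves it. Otherwise Lemma~\ref{district} leaves a permutation of load $L=O(C+D)$.

Apply the Main Halving Lemma until the load is at most $L_0$, and then apply its second part. The total number of timesteps is $O(L+L/2+L/4+\dots)=O(C+D)$. Since $C,D\le n$, there are $O(\log n)$ iterations, and each takes polynomial time.

(2) We choose paths by the linear program of (Srinivasan and Teo 2001). For $\ell=1,2,\dots$, ask for a unit flow from each $s_i$ to $g_i$ along walks of at most $\ell$ edges, with total traffic at most $\ell+1$ at every node. On the time-expanded graph this program has polynomial size. It is feasible for $\ell=\OPT$, and $\OPT=O(n)$ by (1).

Take the first feasible $\ell$. Decompose each flow into walks and shortcut them, obtaining a random simple path for each robot. The indicator vector of its nodes has norm at most $\sqrt{\ell+1}$. Lemma~\ref{round} selects a path system with $D\le\ell$ and $C=O(\ell)$. Now apply (1).
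\end{proof}

\section{Comparison with RIP and Bubbletree}

The makespan bounds stated in (Drain 2018) are $O(\mathrm{SIC}+k^2)$ for RIP, where SIC is the sum of the distances from starts to goals, and $O(n)$ for bubbletree. An optimized bubbletree has makespan $O(\mathrm{diam}\cdot\log k+k)$. Shortest paths have $C\le k$ and $D=l$, so SAR has makespan $O(k+l)$ on every graph. Up to a constant, this is at most each of those three bounds.

The gain can be much larger than this. Suppose that the graph is full and has paths of constant congestion and dilation. Then SAR takes $O(1)$ timesteps, while all three bounds, and $k+l$ as well, are at least $n$.

On the other hand, RIP is simple, and the experiments in (Drain 2018) find it close to optimal on maps with few robots. The constants in SAR are enormous, and we have not implemented it.

\section{Discussion}

Rotations cannot be dropped from Theorem~\ref{main}(1). Suppose that every robot on a full cycle must advance by one node, so that $C+D=3$. Swaps preserve the sum of the signed displacements. With swaps alone, some robot must therefore go the long way around, which takes $n-1$ timesteps. Apart from trees, we make no claim about the model with swaps only. We also make none about multi-agent path finding, where swaps are forbidden.

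Several questions remain. The best approximation ratio for PERR lies between $4/3$ and a very large constant, unless $\mathrm P=\mathrm{NP}$. SAR plans centrally, and we do not know whether a local rule in the spirit of RIP can come close to $O(C+D)$. Finally, SAR moves robots that are already on their goals, so our analysis gives no approximation guarantee for the sum of arrival times.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item O. Aichholzer, E. Demaine, M. Korman, A. Lubiw, J. Lynch, Z. Mas\'arov\'a, M. Rudoy, V. Vassilevska Williams, N. Wein (2022). Hardness of token swapping on trees. ESA.
\item N. Alon, F. Chung, R. Graham (1994). Routing permutations on graphs via matchings. \emph{SIAM J. Discrete Math.} 7.
\item I. Bansal, O. G\"unl\"uk, R. Shapley (2024). Parallel token swapping for qubit routing. Preprint.
\item N. Bansal, D. Dadush, S. Garg, S. Lovett (2018). The Gram--Schmidt walk: a cure for the Banaszczyk blues. STOC.
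\item A. Bencz\'ur, D. Karger (1996). Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. STOC.
\item E. Demaine, S. Fekete, P. Keldenich, H. Meijer, C. Scheffer (2019). Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch. \emph{SIAM J. Comput.} 48.
\item J. Drain (2018). Two algorithms for the package-exchange robot-routing problem. arXiv:1812.10215.
\item E. Ezeunala, H. Jiang (2026). Kadison--Singer in deterministic polynomial time. arXiv:2609.17266.
\item S. Guo, E. X. Fang, J. Lu (2026a). Vector balancing via directional total variation. arXiv:2609.11189.
\item S. Guo, E. X. Fang, J. Lu (2026b). Vector balancing in polynomial time. arXiv:2609.23540.
\item N. Harvey, N. Olver (2014). Pipage rounding, pessimistic estimators and matrix concentration. SODA.
\item S. R. Karingula, S. Lovett (2026). An elementary proof of the Koml\'os conjecture. arXiv:2609.20979.
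\item J. Kawahara, T. Saitoh, R. Yoshinaka (2016). The time complexity of permutation routing via matching, token swapping and a variant. arXiv:1612.02948.
\item F. T. Leighton, B. Maggs, S. Rao (1994). Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica} 14.
\item L. Lov\'asz, J. Spencer, K. Vesztergombi (1986). Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7.
\item H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar, S. Koenig (2016). Multi-agent path finding with payload transfers and the package-exchange robot-routing problem. AAAI.
\item A. Marcus, D. Spielman, N. Srivastava (2015). Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182.
\item T. Rothvoss (2013). A simpler proof for $O(\text{congestion}+\text{dilation})$ packet routing. IPCO.
\item D. Spielman, N. Srivastava (2011). Graph sparsification by effective resistances. \emph{SIAM J. Comput.} 40.
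\item A. Srinivasan, C.-P. Teo (2001). A constant-factor approximation algorithm for packet routing and balancing local vs.\ global criteria. \emph{SIAM J. Comput.} 30.
\item J. Yu (2018). Constant factor time optimal multi-robot routing on high-dimensional grids in mostly sub-quadratic time. arXiv:1801.10465.
\item J. Yu, S. LaValle (2013). Multi-agent path planning and network flow. \emph{Algorithmic Foundations of Robotics X}.
\end{list}}

\end{document}
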